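# A unified lower bound on the Lasserre rank of projective planes and other finite-field constructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many symmetric 0-1 programs have a size parameter $q$ and are solved by a finite-field construction when $q$ is a suitable prime power. We prove that the Lasserre hierarchy needs $\Omega(\log q/\log\log q)$ levels to detect infeasibility at any other $q$. The construction must be defined by fixed polynomial equations over the extensions of one prime field, with index sets whose sizes are nonconstant polynomials in the field order. The constraints must form finitely many symmetric families of linear equations and of inequalities of bounded support. The bound applies to the Bruck–Ryser theorem, in the incidence-matrix formulation, and to the two-squares condition for conference graphs. It also shows that, for large $n$, the Lasserre bound for $n\times n$ matrices without a $2\times2$ all-ones submatrix equals Reiman's bound at every level from $4$ to $c\log n/\log\log n$, for a constant $c>0$. An example of rank $O(\log^2q)$ shows that the general theorem is optimal up to a polynomial. The proof interpolates point counts of varieties by means of Deligne's theory of weights.

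*MSC:* 90C22; 90C27; 51E15; 14G15

*Keywords:* Lift-and-project; Lasserre hierarchy; Projective planes; Bruck–Ryser theorem; Weil conjectures

## 1. Introduction

Lift-and-project methods turn a linear relaxation of a 0-1 program into a sequence of tighter relaxations ending in the integral hull. The best known are those of Lovász and Schrijver [18], Sherali and Adams [24] and Lasserre [14], the last being the strongest of the three [15]. To bound the number of levels from below, one exhibits a point of a lifted relaxation. The hard part is usually to show that a large matrix is positive semidefinite.

Hong and Tunçel [9], building on Cook and Dash [4], showed that many such proofs for the Lovász–Schrijver operator $N_+$ follow one scheme. A matrix known to be positive semidefinite for one instance of a symmetric family is carried to another instance by maps $Y\mapsto LYL^{\mathrm T}$, so the eigenvalues of large matrices never have to be computed. They asked for a counterpart for the Sherali–Adams and Lasserre methods, in particular on packing and partitioning problems. Potechin [20], extending work of Grigoriev [8], gave such a technique for Lasserre's method. It applies when the moments of a randomly relabelled solution are rational functions of the parameters, which can then be evaluated where no solution exists. This explains why parity obstructions are hard to detect. Dantchev and Martin [5] proved general lower bounds for first-order principles with infinite models, but only for polyhedral methods.

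This paper concerns an obstruction of another kind. Let $n=q^2+q+1$ and consider the polytope of matrices $x\in[0,1]^{n\times n}$ satisfying

$$\sum_\ell x_{a\ell}=q+1,\qquad \sum_a x_{a\ell}=q+1, \tag{1}$$

$$x_{a\ell}+x_{a\ell'}+x_{b\ell}+x_{b\ell'}\le 3\qquad(a\ne b,\ \ell\ne\ell'). \tag{2}$$

For an integer $q\ge2$, its 0-1 points are the projective planes of order $q$. Planes exist when $q$ is a prime power and are conjectured to exist only then. Bruck and Ryser [3] excluded every $q\equiv1,2\pmod 4$ that is not a sum of two squares. Convex relaxations do settle small problems of this type. Matolcsi and Weiner [19] excluded the plane of order 6 by a linear program in other variables, and Liao et al. [16] exclude many strongly regular graphs by semidefinite hierarchies. We know of no published lower bound, growing with $q$, on the Lasserre rank of (1)–(2).

We prove that the Lasserre relaxations of (1)–(2) are nonempty up to level $c\log q/\log\log q$ for every large $q$. This is a special case of Theorem 9. That theorem applies to any construction given by fixed polynomial equations over the fields $\mathbb F_{p^k}$, with index sets whose sizes are nonconstant polynomials in $p^k$. The constraints may be any finite list of symmetric linear equations and inequalities of bounded support that the construction satisfies.

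Rational interpolation is not available here, because counting configurations in a finite projective space is essentially as complicated as counting points on arbitrary varieties [2]. Instead, we write each count over $\mathbb F_{p^k}$ as $\sum c_\alpha\alpha^k$ and replace it by $\sum c_\alpha|\alpha|^{\log_pq}$. This is the classical weight polynomial of a variety, evaluated at $\sqrt q$. Generalized Euler characteristics of this kind were linked to algebraic proof systems by Krajíček [12] and by Krajíček and Scanlon [13]; there only equations have to be preserved. The new point is that, for large $q$, the substitution also preserves positive semidefiniteness. After a symmetry reduction, the moment matrix has the form $L\Gamma L^{\mathrm T}$, as in [9], with $\Gamma$ close to the identity. We obtain this from the near-orthogonality of trace functions [6,11] and from Sawin's quantitative sheaf theory [23].

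Section 2 recalls the relaxations. Section 3 proves the general theorem. Section 4 applies it and shows that, in this generality, the bound cannot be raised beyond $O(\log^2q)$. An estimate of Betti numbers is proved in the Appendix.

## 2. The lift-and-project methods

Polynomials in $x_1,\dots,x_N$ are always taken modulo the relations $x_i^2=x_i$, so the multilinear monomials form a basis. Let $P\subseteq[0,1]^N$ be given by a list of affine inequalities $g\ge0$ that includes all the bounds $x_i\ge0$ and $1-x_i\ge0$. An equation counts as two inequalities.

A linear functional $E$ on polynomials is a *level-$t$ solution* if

$$E[1]=1,\qquad E[gf^2]\ge0\quad\text{for every listed } g \text{ and every } f \text{ with }\deg f\le t. \tag{3}$$

The set of vectors $(E[x_1],\dots,E[x_N])$ so obtained is $\mathrm{Las}^t(P)$. Adding the conditions for $x_1$ and $1-x_1$ gives $E[f^2]\ge0$ for $\deg f\le t$.

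The *Lasserre rank* of $P$ is the least $t$ for which $\mathrm{Las}^t(P)$ is the convex hull of the 0-1 points of $P$. If there are no such points, it is the least $t$ with $\mathrm{Las}^t(P)=\emptyset$.

The set $\mathrm{Las}^t(P)$ lies in the $t$th Sherali–Adams relaxation and in the $t$th iterates of the Lovász–Schrijver operators $N_0$, $N$ and $N_+$ [15]. Our lower bounds therefore hold for all these methods.

## 3. Lower-bound analysis

### 3.1. Algebraic constructions

Fix a prime $p$.

**Definition 1.** A *basic counting function* in $n$ variables is a function

$$\varphi(z)=\#\{y\in\mathbb F_{p^k}^{\,s}: g_1(z,y)=\dots=g_r(z,y)=0\},\qquad z\in\mathbb F_{p^k}^{\,n},\ k\ge1,$$

where the $g_i\in\mathbb F_p[z,y]$ do not depend on $k$. Its *size* is the maximum of $n+s$, $r$ and the degrees of the $g_i$. A *counting function* is a real linear combination of basic ones.

A product of basic counting functions is basic: the numbers $s$ and $r$ add, and the degrees do not increase. Summing over some of the variables $z$ also gives a basic function. Taking $s=0$, we see that any set described by a Boolean combination of polynomial equations has a counting function as its indicator.

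**Definition 2.** An *algebraic construction* consists of a fixed finite number of *sorts* $V_i(k)\subseteq\mathbb F_{p^k}^{\,m}$ and *relations* $R_j(k)$, for $k\ge1$. Each relation is a subset of a fixed product of sorts. The indicators of the sorts and relations must be counting functions, and $|V_i(k)|=\nu_i(p^k)$ for nonconstant polynomials $\nu_i$. Different sorts are regarded as disjoint.

Call a real number $q>1$ *admissible* if every $\nu_i(q)$ is a positive integer. For such $q$, take disjoint index sets $\Omega_i$ of size $\nu_i(q)$, with union $\Omega$. Introduce a variable $x_{j,\mathbf a}$ for each relation $R_j$ and each tuple $\mathbf a$ of indices of the appropriate sorts. When $q=p^k$, we identify $\Omega_i$ with $V_i(k)$, and the construction gives a 0-1 point $x(k)$. All maps between sorted sets below are understood to preserve sorts.

A *pattern* $F$ consists of a finite sorted set $V(F)$ of vertices, a subset $I$ of *roots*, and a set of *atoms* $R_j(\mathbf u)$, where $\mathbf u$ is a tuple of vertices. A *placement* is an injection $\sigma:I\to\Omega$. Put

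$$h_F^\sigma:=\sum_{\psi}\ \prod_{R_j(\mathbf u)\in F}x_{j,\psi(\mathbf u)},$$

where $\psi:V(F)\to\Omega$ runs over all extensions of $\sigma$, injective or not.

Consider an expression $g=\sum_j c_j(q)h_{F_j}$, where the $c_j$ are real polynomials and the $F_j$ have the same roots. It is an *identity* if, for every $k$ and with $q=p^k$, the polynomial $g^\sigma$ vanishes at $x(k)$ for all placements $\sigma$. It is *linear* if each $F_j$ has at most one atom.

**Definition 3.** A *formulation* of a construction is a finite list of constraints of the following two kinds:

* equations $g=0$, where $g$ is a linear identity;
* *local inequalities* $g\ge0$, where $g$ is linear, has constant coefficients, has no vertices other than roots, and satisfies $g^\sigma(x(k))\ge0$ for all $k$ and $\sigma$.

For admissible $q$, the polytope $P_q$ is defined by these constraints under all placements, together with the bounds $0\le x\le1$.

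A constraint whose indices are allowed to coincide splits into finitely many constraints with distinct roots. Nonlinear identities can also be accommodated: a product of atoms may be added as a new relation and tied to its factors by local inequalities.

### 3.2. Construction of the functional

Let $\mathcal W$ be the ring of sequences $w=(w_k)_{k\ge1}$ of the form $w_k=\sum_\alpha c_\alpha\alpha^k$, with finitely many nonzero complex numbers $\alpha$ and real coefficients $c_\alpha$. The representation is unique. For $q=p^\kappa>1$, put

$$\mu_q(w):=\sum_\alpha c_\alpha|\alpha|^\kappa .$$

Then $\mu_q:\mathcal W\to\mathbb R$ is a homomorphism of $\mathbb R$-algebras, and

$$\mu_q\big((p^k)_k\big)=q,\qquad \mu_q(\bar w)=\mu_q(w). \tag{4}$$

The value $\mu_q(w)$ is unchanged if we replace $p$ by $p^e$ and $w$ by the subsequence $(w_{ek})_k$, because $|\alpha^e|^{\kappa/e}=|\alpha|^\kappa$.

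By the rationality of the zeta function [7], the sequence $\big(\sum_z\varphi(z)\big)_k$ belongs to $\mathcal W$ for every counting function $\varphi$.

For a pattern $F$, consider the maps from $V(F)$ to the sorts $V_i(k)$ that make every atom true. Let $\mathrm{inj}(F)\in\mathcal W$ count those that are injective, and let $\hom(F)\in\mathcal W$ count those that are injective on the roots. For a sorted set $U$ with $u_i$ elements of sort $i$, write

$$[U]:=\prod_i\nu_i(q)\big(\nu_i(q)-1\big)\cdots\big(\nu_i(q)-u_i+1\big).$$

A monomial can be written $x_G$, where $G$ is the pattern formed by its variables on the indices that occur in them. Define

$$E[x_G]:=\frac{\mu_q(\mathrm{inj}(G))}{[V(G)]} \tag{5}$$

and extend linearly. Then $E[1]=1$, and $E$ is invariant under the permutations of each $\Omega_i$.

**Lemma 4.** *If $F$ has root set $I$ and at most $\min_i\nu_i(q)$ vertices, then for every placement $\sigma$,*

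$$E[h_F^\sigma]=\mu_q(\hom(F))/[I].$$

**Proof.** Formula (5) remains true if $V(G)$ is enlarged by indices that occur in no atom. Indeed, adding one index of sort $i$ to $u_i$ existing ones multiplies $\mathrm{inj}(G)$ by $\nu_i(p^k)-u_i$ and the denominator by $\nu_i(q)-u_i$. By (4), the two factors cancel.

Now group the extensions $\psi$ by the partition $\pi$ of $V(F)$ into their fibres. Each class of $\pi$ lies in one sort and contains at most one root. By the bound on the number of vertices, every such partition occurs. It arises from $[V(F/\pi)]/[I]$ extensions, each contributing $\mu_q(\mathrm{inj}(F/\pi))/[V(F/\pi)]$. The lemma follows because $\hom(F)=\sum_\pi\mathrm{inj}(F/\pi)$. □

**Lemma 5.** *Let $g$ be an identity. For all sufficiently large admissible $q$, we have $E[g^\sigma f]=0$ for every placement $\sigma$ and every $f$ of degree at most $\log q$.*

**Proof.** Write $g=\sum_jc_j(q)h_{F_j}$. We may assume that $f=x_G$ is a monomial. Identify the roots with their images under $\sigma$. Form $F_j'$ from $F_j$ by adding the indices of $G$ as roots and adding the atoms of $G$. Let $I'$ be the new root set, placed by inclusion. Then $g^\sigma x_G=\sum_jc_j(q)h_{F'_j}$.

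These patterns have $O(\log q)$ vertices, while $\nu_i(q)=\Omega(q)$. Lemma 4 and (4) therefore give

$$[I']\,E[g^\sigma x_G]=\mu_q\Big(\sum_jc_j(p^k)\hom(F'_j)\Big).$$

The $k$th term of the sequence on the right is the sum, over all placements of $I'$ in the sorts $V_i(k)$, of the value of $g\cdot x_G$ at $x(k)$. Each of these values is zero. □

### 3.3. Positive semidefiniteness

For counting functions in the same $n$ variables, let $\langle\varphi,\varphi'\rangle\in\mathcal W$ be the sequence $\sum_z\varphi(z)\varphi'(z)$. We show that $\mu_q$ preserves the positive semidefiniteness of Gram matrices when $q$ is large in terms of their complexity.

We use constructible $\ell$-adic complexes on $\mathbb P^n$, where $\ell\neq p$, and we fix an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$. For a complex $A$ we write:

* $t_A$ for its trace function on $\mathbb P^n(\mathbb F_{p^k})$;
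* $A^\vee$ for its Verdier dual;
* $H^j(A)$ for its cohomology over the algebraic closure, and $b(A):=\sum_j\dim H^j(A)$.

The *constituents* of $A$ are the Jordan–Hölder factors of its perverse cohomology sheaves. Thus $t_A$ is a signed sum of their trace functions. We need the following standard facts.

**(F1)** For a morphism $\pi:Y\to\mathbb P^n$ of varieties over a finite field, the complex $R\pi_!\overline{\mathbb Q}_\ell$ is mixed, and its trace function counts the rational points in the fibres of $\pi$. Its constituents are pure. After a finite extension of the base field they are geometrically simple [6, 3.3.1], [1, 5.3.4 and 5.3.9].

**(F2)** If two geometrically simple perverse sheaves $S,S'$ are geometrically isomorphic, then they differ by a constant twist. Hence $t_{S'}=\beta^kt_S$ for some $\beta\ne0$. This is Schur's lemma together with [1, 5.1.2].

**(F3)** If $S$ is perverse and pure of weight $w$, then $\overline{t_S}=p^{kw}t_{S^\vee}$. This follows from a theorem of Gabber; see [11, Lemma 1.8.1].

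**(F4)** If $S,S'$ are perverse and pure of weights $w,w'$, then the Frobenius eigenvalues on $H^j(S\otimes S'^\vee)$ have modulus at most $p^{(w-w'+j)/2}$ [1, 5.1.14]. By Verdier duality, this group is dual to the space of geometric morphisms $S\to S'[-j]$. In particular, it vanishes for $j>0$.

Let $D\ge2$. Let $\varphi_1,\dots,\varphi_M$ be basic counting functions in the same $n\ge1$ variables, of size at most $D$, with $M\le D^D$. Let $Y_i$ be the affine variety defined by the equations of $\varphi_i$, and let $\pi_i:Y_i\to\mathbb A^n\subset\mathbb P^n$ be the projection to $z$. Put $K_i:=R\pi_{i!}\overline{\mathbb Q}_\ell$. Its trace function is $\varphi_i$, extended by zero.

**Lemma 6.** *There is an absolute constant $C$ with the following property. If $S_1,\dots,S_r$ represent the isomorphism classes of the constituents of $K_1,\dots,K_M$ over the algebraic closure, then*

$$\sum_{a,a'}b(S_a\otimes S_{a'}^\vee)\le D^{CD}.$$

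The proof is given in the Appendix.

**Proposition 7.** *If $q\ge D^{2CD}$, then the matrix $\big(\mu_q\langle\varphi_i,\varphi_j\rangle\big)_{i,j\le M}$ is positive semidefinite.*

**Proof.** By the remark after (4), we may replace $\mathbb F_p$ by a finite extension and $p$ by its order. By (F1), we may therefore assume that all constituents of the $K_i$ are geometrically simple. Choose one constituent $S_a$ from each geometric isomorphism class. Let $w_a$ be its weight, and put $\tau_a:=p^{-kw_a/2}t_{S_a}$.

By (F2), there are sequences $L_{ia}\in\mathcal W$, independent of $z$, such that $\varphi_i(z)=\sum_aL_{ia}\tau_a(z)$ for all $k$ and $z$. Since the $\varphi_j$ are real, we obtain the following identity of matrices over $\mathcal W$:

$$\big(\langle\varphi_i,\varphi_j\rangle\big)=L\,\Gamma\,\bar L^{\mathrm T},\qquad \Gamma_{aa'}:=\sum_{z\in\mathbb P^n(\mathbb F_{p^k})}\tau_a(z)\overline{\tau_{a'}(z)}. \tag{6}$$

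Here $\Gamma_{aa'}$ belongs to $\mathcal W$ because (F3) and the Grothendieck trace formula give

$$\Gamma_{aa'}=p^{k(w_{a'}-w_a)/2}\sum_j(-1)^j\operatorname{tr}\big(\mathrm{Frob}^k\mid H^j(S_a\otimes S_{a'}^\vee)\big).$$

Apply (F4) to this sum. The terms with $j>0$ vanish. The term with $j=0$ vanishes if $a\ne a'$. It equals $1$ if $a=a'$, because the geometric endomorphisms of $S_a$ are the scalars, and Frobenius fixes them. The terms with $j<0$ contribute at most $b(S_a\otimes S_{a'}^\vee)$ sequences $\pm\alpha^k$, each with $|\alpha|\le p^{-1/2}$. Hence

$$\big|\mu_q(\Gamma_{aa'})-\delta_{aa'}\big|\le b(S_a\otimes S_{a'}^\vee)\,q^{-1/2}.$$

By Lemma 6, these errors sum to at most $1$. The real matrix $\mu_q(\Gamma)$ is symmetric by (4). It is diagonally dominant with nonnegative diagonal, so it is positive semidefinite. Applying $\mu_q$ to (6) and using (4), we find that the matrix in the statement equals $\mu_q(L)\,\mu_q(\Gamma)\,\mu_q(L)^{\mathrm T}$. □

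### 3.4. The unifying theorem

The next proof starts with a symmetry reduction that appears in [21] and [20, Theorem 4.1]. We include a short argument for the version we need.

**Lemma 8.** *For every algebraic construction there is $c'>0$ such that, for all sufficiently large admissible $q$, we have $E[f^2]\ge0$ whenever $\deg f\le c'\log q/\log\log q$.*

**Proof.** Let $d:=\lfloor c'\log q/\log\log q\rfloor$. The implied constants below depend only on the construction.

Suppose the matrix $(E[x_Gx_{G'}])$, indexed by the monomials of degree at most $d$, has a negative eigenvalue. The corresponding eigenspace is invariant under permutations of the indices within each sort. Take a nonzero vector in it, and a monomial $x_G$ whose coefficient is nonzero. Let $I\subseteq\Omega$ be a nonempty set of $O(d)$ indices containing $V(G)$. Average the vector over the permutations that fix $I$ pointwise. The coefficient of $x_G$ is unchanged, so the average $f$ is a nonzero eigenvector. Thus $E[f^2]<0$.

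The polynomial $f$ is a linear combination of orbit sums of monomials. Let $\mathcal F$ be the set of patterns with root set $I$, at most $d$ atoms and at most $\rho d$ other vertices, where $\rho$ is the largest arity. We place $I$ by inclusion and omit the superscript $\sigma$.

Each orbit sum is a multiple of some $\tilde h_F$ with $F\in\mathcal F$, where $\tilde h_F$ is defined like $h_F$ but with injective extensions only. We have $h_F=\sum_\pi\tilde h_{F/\pi}$, with $\pi$ as in the proof of Lemma 4. By induction on the number of vertices, each $\tilde h_F$ lies in the span of $\{h_F:F\in\mathcal F\}$. So we can write $f=\sum_{F\in\mathcal F}\lambda_Fh_F$.

For $z\in(\mathbb F_{p^k}^{\,m})^I$, define $\varphi_F(z)$ as follows. It is zero unless $z$ places the roots injectively in their sorts. In that case it is the number of extensions of $z$ to $V(F)$ that make all atoms true.

The product $h_Fh_{F'}$ equals $h_{F''}$, where $F''$ is obtained by gluing $F$ and $F'$ along $I$. Moreover $\hom(F'')=\langle\varphi_F,\varphi_{F'}\rangle$. Lemma 4 gives

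$$[I]\,E[f^2]=\mu_q\langle\varphi,\varphi\rangle,\qquad \varphi:=\sum_{F\in\mathcal F}\lambda_F\varphi_F. \tag{7}$$

It remains to bound the complexity of $\varphi$.

* Up to renaming the vertices that are not roots, $|\mathcal F|=d^{O(d)}$.
* By Möbius inversion over the partitions of $I$, the indicator of injectivity is a combination of $d^{O(d)}$ indicators of systems of $O(d)$ linear equations.
* The $O(d)$ conditions imposed by the sorts and atoms of $F$ each have a fixed counting function as their indicator. Their product expands into $2^{O(d)}$ basic functions, each with $O(d)$ variables and $O(d)$ equations of bounded degree.

After summing over the vertices that are not roots, $\varphi$ is therefore a combination of at most $D^D$ basic counting functions of size at most $D$, for some $D=O(d)$. If $c'$ is small enough, then $q\ge D^{2CD}$. Proposition 7 now shows that (7) is nonnegative, a contradiction. □

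**Theorem 9.** *For every formulation of an algebraic construction there is $c>0$ such that*

$$\mathrm{Las}^t(P_q)\ne\emptyset\qquad\text{for all } t\le c\,\frac{\log q}{\log\log q}$$

*and all sufficiently large admissible $q$. If such a $P_q$ has no 0-1 point, its Lasserre rank exceeds $c\log q/\log\log q$.*

**Proof.** Take $c:=c'/2$ and let $\deg f\le t$. We verify (3) for the functional (5). For an equation $g=0$, Lemma 5 gives $E[gf^2]=0$.

Let $g\ge0$ be a placed local inequality or a bound. It involves a bounded number $w$ of variables. Write

$$g=\sum_{\xi\in\{0,1\}^w}g(\xi)\,e_\xi,$$

where $e_\xi$ is the product of factors $x_i$ and $1-x_i$ that indicates the assignment $\xi$.

If $g(\xi)<0$, then $\xi$ never occurs in any $x(k)$. So $e_\xi$ is a placement of one of finitely many identities, and Lemma 5 gives $E[e_\xi f^2]=0$. For the other $\xi$, Lemma 8 gives $E[e_\xi f^2]=E[(e_\xi f)^2]\ge0$, since $t+w\le c'\log q/\log\log q$ for large $q$. Hence $E[gf^2]\ge0$. □

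## 4. Applications of the unifying theorem

### 4.1. Projective planes

Take $p=2$ and two sorts, points and lines. Each consists of the vectors of $\mathbb F_{2^k}^{\,3}$ whose first nonzero coordinate is $1$, so $\nu(q)=q^2+q+1$. The only relation is $a\cdot\ell=0$. The equations (1) are linear identities, and the inequalities (2) are local.

Let $q\ge2$ be an integer. In a 0-1 solution, the $n$ lines cover $n\binom{q+1}2=\binom n2$ pairs of points without repetition, so the solution is a projective plane. Theorem 9 gives the following.

**Corollary 10.** *There is $c>0$ such that, for every sufficiently large integer $q$ that is not the order of a projective plane, the polytope (1)–(2) has Lasserre rank greater than $c\log q/\log\log q$. By [3], this includes all large $q\equiv6\pmod 8$.*

The conclusion persists, with another constant, if we add any fixed finite list of constraints allowed by Definition 3. For example, we may introduce variables $y_{ab\ell}$ for the products $x_{a\ell}x_{b\ell}$, together with the set partitioning equations $\sum_\ell y_{ab\ell}=1$ for $a\ne b$. We may also impose the theorems of Desargues and Pappus as local inequalities.

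### 4.2. The Zarankiewicz packing problem

Theorem 9 does not require $q$ to be an integer. This lets us compute the exact Lasserre bound for a classical packing problem. Let $Z_n\subseteq[0,1]^{n\times n}$ be defined by (2) alone.

**Corollary 11.** *There is $c>0$ such that, for all sufficiently large $n$ and $4\le t\le c\log n/\log\log n$,*

$$\max\Big\{\sum_{a,\ell}x_{a\ell}:x\in\mathrm{Las}^t(Z_n)\Big\}=\frac n2\big(1+\sqrt{4n-3}\,\big).$$

**Proof.** The positive root $q$ of $q^2+q+1=n$ is admissible for the construction of Section 4.1. Any point of $\mathrm{Las}^t(P_q)\subseteq\mathrm{Las}^t(Z_n)$ has value $n(q+1)$, which is the stated number. Such a point exists by Theorem 9.

The upper bound is Reiman's argument [22], applied to a level-4 solution $E$. Let $e$ be the product of the four variables in (2). Taking $f=e$ in (3) gives $E[e]\le0$, while $E[e]=E[e^2]\ge0$. So $E[e]=0$.

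For $a\ne b$, put $\lambda_{ab}:=\sum_\ell x_{a\ell}x_{b\ell}$. Then $E[\lambda_{ab}^2]=E[\lambda_{ab}]$, and hence

$$0\le E[(1-\lambda_{ab})^2]=1-E[\lambda_{ab}].$$

Let $d_\ell:=\sum_ax_{a\ell}$, and let $\delta$ be the average of the numbers $E[d_\ell]$. Since $\sum_\ell E[(d_\ell-\delta)^2]\ge0$,

$$n\delta(\delta-1)\le\sum_\ell E[d_\ell(d_\ell-1)]=\sum_{a\ne b}E[\lambda_{ab}]\le n(n-1).$$

Thus $\delta\le q+1$. □

### 4.3. Conference graphs

A conference graph is a strongly regular graph with parameters $\big(q,\frac{q-1}2,\frac{q-5}4,\frac{q-1}4\big)$. These graphs are the 0-1 solutions of

$$x_{aa}=0,\quad x_{ab}=x_{ba},\quad \sum_bx_{ab}=\frac{q-1}2,\quad x_{ab}+\sum_cy_{abc}=\frac{q-1}4\quad(a\ne b),$$

$$x_{ac}+x_{bc}-1\le y_{abc},\qquad y_{abc}\le x_{ac},\qquad y_{abc}\le x_{bc},$$

where the indices run over a set of size $q$. A solution can exist only if $q\equiv1\pmod4$ and $q$ is a sum of two squares [17].

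The Paley graphs over the fields $\mathbb F_{5^k}$ are solutions. They form an algebraic construction, because their adjacency relation has the indicator

$$\tfrac12\,\#\{(u,v):u^2=a-b,\ uv=1\}.$$

**Corollary 12.** *For large $q\equiv1\pmod4$ that are not sums of two squares, the polytope above has Lasserre rank $\Omega(\log q/\log\log q)$.*

### 4.4. Codes and generalized quadrangles

Fix $s\ge2$. Describe a code with $q^s$ words of length $q$ over $q$ symbols by variables $x_{wia}$, meaning that word $w$ has symbol $a$ in position $i$. The code meets the Singleton bound exactly when

$$\sum_ax_{wia}=1,\qquad \sum_{j=1}^s(x_{wi_ja_j}+x_{w'i_ja_j})\le2s-1$$

for all $w\ne w'$, all distinct positions $i_1,\dots,i_s$ and all symbols $a_1,\dots,a_s$. Evaluation of the polynomials of degree less than $s$ is an algebraic construction satisfying these constraints.

Similarly, a generalized quadrangle of order $q$ is a $(q+1)$-regular bipartite graph with $(q+1)(q^2+1)$ vertices on each side and no cycle of length 4 or 6. Regularity is expressed by linear equations, and the absence of these cycles by local inequalities. The points and totally isotropic lines of a symplectic projective 3-space, represented in reduced row echelon form, give an algebraic construction.

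By Theorem 9, both formulations remain feasible through $\Omega(\log q/\log\log q)$ Lasserre levels for every large integer $q$.

### 4.5. A formulation of polylogarithmic rank

Take $p=2$, the single sort $\mathbb F_{2^k}$ and the relation $a+b=c$, with variables $x_{abc}$. Let $B_q$ be the polytope of the following formulation. It has the equations $\sum_cx_{abc}=1$. It also has every clause with at most four literals that is a local inequality when written as "the sum of the literals is at least 1".

**Proposition 13.** *If the integer $q$ is not a power of 2, then $\mathrm{Las}^t(B_q)=\emptyset$ for some $t=O(\log^2q)$.*

**Proof.** Let $E$ be a level-$t$ solution, where $t$ is a sufficiently large multiple of $\log^2q$. Call the following polynomials *generators*: each $\sum_cx_{abc}-1$, and for each clause the product of its negated literals.

For every generator $g$ and $\deg f\le t$, we have $E[gf]=0$. For the equations this follows from (3) by polarization. For the clauses, $E[g^2]=0$ as in the proof of Corollary 11, and the Cauchy–Schwarz inequality applies. Write $f\equiv f'$ if $f-f'$ is a sum of generators times polynomials of degree $O(\log^2q)$. Then $E[f]=E[f']$.

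Let $J$ be the least integer with $2^{J-1}>q$. Fix indices $\omega,v_1,\dots,v_J$. For $S\subseteq\{1,\dots,J\}$, consider the program that computes $\omega+\omega$ and then adds the $v_i$ with $i\in S$ in increasing order. A *run* assigns an index to the result of each step. Its monomial is the product of the corresponding variables. Let $e_S(a)$ be the sum of the monomials of the runs ending in $a$. The equations and the generators $x_{abc}x_{abc'}$, $c\ne c'$, give

$$\sum_ae_S(a)\equiv1,\qquad e_S(a)^2\equiv e_S(a). \tag{8}$$

Let $S\ne T$. Let $i$ be the largest element of $S\triangle T$, and put $R:=(S\triangle T)\setminus\{i\}$. We claim that

$$e_S(a)e_T(a)\equiv e_S(a)e_T(a)e_R(v_i). \tag{9}$$

By (8), it suffices to show that $e_S(a)e_T(a)e_R(b)\equiv0$ for $b\ne v_i$. Multiply by $\sum_ux_{bv_iu}\equiv1$ and expand. Each resulting monomial $m$ records runs for $S$, $T$ and $S\triangle T$. Let $r_h,s_h,u_h$ be their respective partial results once the elements up to $h$ have been processed.

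By induction on $h$, we have $m\equiv m\,x_{r_hs_hu_h}$, since this atom follows from at most three atoms that are in $m$ or were obtained earlier. At the end we get $m\equiv m\,x_{aau}x_{bv_iu}$. The last two factors form a generator, because $b\ne v_i$. This proves (9), with multipliers of degree $O(J)$.

Now put

$$\Delta_j:=\prod_{i\le j}\Big(1-\sum_{S\subseteq\{1,\dots,i-1\}}e_S(v_i)\Big).$$

We show by induction on $j$ that $\Delta_j\,e_T(v_j)\equiv0$ for all $T\subseteq\{1,\dots,j-1\}$. By (8), this product is congruent to $-\Delta_{j-1}\sum_{S\ne T}e_S(v_j)e_T(v_j)$. By (9), each term is congruent to a multiple of some $\Delta_i\,e_R(v_i)$ with $i<j$. Passing from $i$ to $j$ raises the degree of the multipliers by $O((j-i)J)$, so all degrees remain $O(J^2)$.

It follows that $\Delta_J^2\equiv\Delta_J$, and so $E[\Delta_J]\ge0$. On the other hand, (8) gives $\sum_{v_j}\Delta_j\equiv(q-2^{j-1})\Delta_{j-1}$. Therefore

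$$\sum_{v_1,\dots,v_J}E[\Delta_J]=\prod_{j=1}^J(q-2^{j-1})<0,$$

a contradiction. □

## 5. Conclusion

An algebraic construction over the fields $\mathbb F_{p^k}$ yields, for each of its formulations, a Lasserre solution of level $\Omega(\log q/\log\log q)$ at every large admissible $q$. The only work left in an application is to check that the construction satisfies the constraints. Three questions remain open.

* The best bound valid for all formulations lies between $\Omega(\log q/\log\log q)$ and $O(\log^2q)$. Its exact order is unknown.
* We do not claim that Corollary 10 is tight. The rank of (1)–(2) may be a power of $q$. By Proposition 13, a proof would have to use more than the existence of an algebraic construction.
* Our variables are indexed by tuples of bounded length. Formulations with one variable for each candidate line, or for each permutation as in the approach of [19], are not covered.

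## Appendix A. Proof of Lemma 6

We work over an algebraically closed field. For a complex $A$ on $\mathbb P^n$ and $0\le m\le n$, let $b_m(A)$ be the total Betti number of its restriction to a geometric generic linear subspace $\Lambda_m$ of dimension $m$. Following [23], the *complexity* of $A$ is $\mathrm{cx}(A):=\max_mb_m(A)$. We use two published estimates.

**(K)** (Katz [10].) A closed subvariety of $\mathbb A^N$ defined by $r\ge1$ equations of degree at most $\delta$ has total compactly supported Betti number at most $6\cdot2^r(r\delta+3)^{N+1}$.

**(S)** (Sawin et al. [23], in the effective form of their Section 8.) There is an absolute constant $C_0$ such that, for $n\ge1$ and all bounded constructible complexes $A,B$ on $\mathbb P^n$,

$$b(A\otimes B)\le(n+2)^{C_0n}\,\mathrm{cx}(A)\,\mathrm{cx}(B).$$

Restriction to a generic hyperplane, followed by the shift $[-1]$, preserves perversity and commutes with duality. Indeed, it is a smooth pullback to the universal hyperplane followed by passage to a geometric generic fibre. In particular, $b_m(A^\vee)=b_m(A)$ and $\mathrm{cx}(A^\vee)=\mathrm{cx}(A)$.

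Let $S$ be perverse. Then $S|_{\Lambda_m}[m-n]$ is perverse, and we call its cohomology in degree $0$ the *middle* cohomology. The complement of a hyperplane is affine. By Artin's vanishing theorem [1, 4.1], the cohomology in negative degrees therefore injects into the cohomology of the restriction to $\Lambda_{m-1}$. The same argument for $S^\vee$ handles the positive degrees. So the cohomology outside the middle has dimension at most $2b_{m-1}(S)$, where $b_{-1}:=0$.

Now let $K$ be a complex with constituents $T_1,\dots,T_u$, listed with multiplicity. We claim that

$$\sum_s\mathrm{cx}(T_s)\le4^{n+2}\,\mathrm{cx}(K). \tag{10}$$

An inequality of this type is proved in [23]; we give an argument that makes the constant explicit.

Refining the perverse truncations gives a filtration of $K$ with successive pieces $T_s[-j_s]$, where $j_1\le\dots\le j_u$. Restrict it to $\Lambda_m$ and consider the associated spectral sequence. Its first page has total dimension $\Sigma_m:=\sum_sb_m(T_s)$, and its limit has total dimension $b_m(K)$.

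A differential goes from a piece $s$ to a piece $s'<s$ and raises the total degree by one. The middle term of piece $s$ has total degree $j_s+m-n$. Since $j_{s'}\le j_s$, no differential joins two middle terms. Hence the sum of the ranks of all differentials is at most the dimension of the other terms, which is at most $2\Sigma_{m-1}$. Therefore

$$\Sigma_m\le b_m(K)+4\Sigma_{m-1}.$$

This gives $\Sigma_m\le\frac13\,4^{m+1}\,\mathrm{cx}(K)$, and summing over $m$ proves (10).

By proper base change, $b_m(K_i)$ is the total compactly supported Betti number of $\pi_i^{-1}(\Lambda_m)$. This affine variety is defined by at most $2D$ equations of degree at most $D$ in at most $D$ variables. So (K) gives

$$\mathrm{cx}(K_i)\le6\cdot4^D(2D^2+3)^{D+1}.$$

Since $M\le D^D$ and $n\le D$, inequality (10) yields $\sum_a\mathrm{cx}(S_a)\le D^{O(D)}$. Finally, (S) gives

$$\sum_{a,a'}b(S_a\otimes S_{a'}^\vee)\le(n+2)^{C_0n}\Big(\sum_a\mathrm{cx}(S_a)\Big)^2\le D^{CD}$$

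for an absolute constant $C$. □
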